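# No Free Lunch Theorems for the Best Cost Found

Claude

*Autonomous unpublished manuscript*

## Abstract

The "no free lunch" (NFL) theorem of Wolpert and Macready says that all black-box algorithms perform alike under the uniform prior. Its sharpened form extends this to permutation invariant priors. We determine all priors under which algorithms tie in the times at which they reach any $r$ target costs within $m$ evaluations. Large $r$ recovers the known theorems. The case $r=1$, in which all algorithms have the same distribution of the best cost found at every budget, holds far more widely. With $n$ search points and $q$ costs, these priors form a polytope of dimension $n\sum_{j<q}j^{n-1}$. A one-to-one cost function, whose permutation closure has $n!$ members, lies in a set of only $4^{n+O(\log n)}$ functions on which all algorithms tie exactly, and the base 4 is optimal. The smallest such set whose members have $Q$ effectively distinct costs has size $\exp\Theta(n+Q\log Q)$, whereas closure under permutation requires at least $(Q/e)^n$ functions.

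## 1 Introduction

Wolpert and Macready [WM97] proved that the sequence of costs seen by a search algorithm has a distribution that does not depend on the algorithm, provided all cost functions are equally likely. Later work weakened this hypothesis. The uniform prior on a set of functions gives the same conclusion exactly when the set is closed under permutations of the search space [SVW01]. A general prior gives it exactly when the prior is permutation invariant [Str03, IT04, Eng04].

These results are usually taken to mark the boundary of NFL, and a problem class is said to escape NFL once it is shown not to be closed under permutation (see [McD19]). However, the proof of necessity in [IT04] uses a performance measure that rewards one particular complete sequence of costs. Optimizers are normally judged by the best cost they find within a budget, or by the time they take to reach a target. For such measures, ties can occur without closure under permutation [GO05]. Which priors produce them? How many such priors are there? How small can a set of problems be if every algorithm, however adaptive, is to perform equally well on it?

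We approach these questions in two ways. The first is algebraic, and describes all the priors in question. The second is combinatorial and information-theoretic, and determines how concentrated those priors can be.

Section 2 fixes notation and reviews the closest earlier work. Section 3 gives a necessary and sufficient condition for NFL with any number of targets, any budget and any number of cost values. The main theorem of [WM97] and its sharpenings are special cases. Section 4 computes the dimension of the resulting set of priors.

Section 5 contains the main quantitative results. It replaces the $n!$ functions of a permutation closure by $4^{n+O(\log n)}$. It also replaces the $q^n$ functions summed over in [WM97] by about $e^{5n}$ when $q$ is large but $o(n/\log n)$. In both cases the tie between algorithms is exact. The first bound is optimal up to polynomial factors, and the second up to the constant in the exponent. Section 6 lists open problems. Proofs are collected in the appendices.

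The scope of these results should be kept in mind. The small sets we construct equalize the distribution of the best cost found, at every budget. They do not equalize every performance measure, since by [SVW01] only sets closed under permutation can do that.

## 2 Preliminaries

The search space $\mathcal X$ has $n\ge2$ points. The costs form a finite set $\mathcal Y$ of real numbers, and lower costs are better. Only their order matters, so we usually write $\mathcal Y=\{0,\dots,q-1\}$. A *prior* $P$ is a distribution on $\mathcal F=\mathcal Y^{\mathcal X}$. A nonempty set or multiset of functions is identified with the uniform prior on it.

As in [WM97], an algorithm $a$ maps the points and costs seen so far to an unvisited point. Its first $m$ costs are $d_m^y=(d^y(1),\dots,d^y(m))$. A *target* is a value $t\in\{1,\dots,q-1\}$. We write

$$A_t=\{x:f(x)<t\},\qquad \tau_t=\min\{i:d^y(i)<t\},$$

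with $\tau_t=\infty$ if $A_t$ is empty. Thus $\tau_t>m$ exactly when the best of the first $m$ costs is at least $t$.

Call $P$ **fair** if, for every $m\le n$, the distribution of $\min_{i\le m}d^y(i)$ is the same for all algorithms. More generally, call $P$ **$(r,m)$-fair** if, for every set of at most $r$ targets, the joint distribution of the corresponding times $\min(\tau_t,m+1)$ is the same for all algorithms. Fair therefore means $(1,n)$-fair.

A prior is *block uniform* if $P(f\circ\pi)=P(f)$ for every permutation $\pi$ of $\mathcal X$. The sharpened NFL theorem [IT04] states that the distribution of $d_m^y$ is independent of the algorithm for all $m$ if and only if $P$ is block uniform.

The work closest to ours is that of Griffiths and Orponen [GO05]. They studied the best value found in a search of bounded length, related the case $q=2$ to block designs, and gave examples with more cost values. Everitt, Lattimore and Hutter [ELH14] point out that the conditions for this measure are more intricate than block uniformity, and that adaptive algorithms may differ even when all non-adaptive ones tie. The focused and restricted-metric theorems [WR08, JH18] obtain small sets of functions for a chosen collection of algorithms, whereas we require all algorithms to tie. Min-wise independent permutations [BCFM00] give an earlier instance of exponentially many objects replacing $n!$. The condition there concerns the location of the minimum in a fixed set, and involves no adaptivity.

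## 3 The NFL theorems for targets

Fairness has a simple description in the coordinates

$$G(g)=P\big(f(x)\ge g(x)\text{ for all }x\big),\qquad g\in\mathcal F.$$

The linear map $P\mapsto G$ is triangular with unit diagonal, so it is invertible. Define the *$r$-floor* of $g$ to be the set of points at which $g$ is either zero or one of its $r$ smallest distinct nonzero values.

**Theorem 1** *Let $r\ge1$ and $1\le m\le n$. A prior is $(r,m)$-fair if and only if*

$$G(g\circ\pi)=G(g)$$

*for every $g$ with at most $m$ nonzero entries and every permutation $\pi$ that moves only points of the $r$-floor of $g$.*

The proof is in Appendix A. For $q=2$ this is essentially the design condition of [GO05].

To recover the earlier NFL theorems, take $r\ge\min(m,q-1)$. The floor of every $g$ in question is then all of $\mathcal X$. The condition says that $(f(x_1),\dots,f(x_m))$ has the same distribution for all ordered choices of $m$ distinct points. An algorithm produces a given $d_m^y$ exactly when $f$ takes those costs at the $m$ points that the algorithm selects on being shown them. So the whole distribution of $d_m^y$ is independent of the algorithm. The uniform prior satisfies the condition, which gives Theorem 1 of [WM97]. For $m=n$ the condition is block uniformity, which gives the sharpened theorem.

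For a single target the condition also has a probabilistic form. Call $P$ *blind at $t$* if, for every $S\subseteq\mathcal X$ and every $y:S\to\{t,\dots,q-1\}$, the probability

$$P(f|_S=y,\ A_t=A),\qquad A\subseteq\mathcal X\setminus S,$$

depends on $A$ only through $|A|$. Appendix A also proves the following.

**Theorem 2** *A prior is fair if and only if it is blind at every target.*

### 3.1 Implications of the theorems

Block uniformity forbids observations from distinguishing among unvisited points in any way. Blindness is one-sided. Observations may reveal where the worse points are, and how many better points exist. They may not reveal where the better points are.

In particular, showing that a problem class is not closed under permutation does not show that any algorithm finds low costs on it faster than random search. That requires a failure of blindness. Sections 4 and 5 measure how far apart the two conditions are.

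### 3.2 Stochastic algorithms

Fixing all of its random choices in advance expresses a stochastic algorithm as a mixture of deterministic ones. Every tie in this paper therefore extends to stochastic algorithms, including random search without replacement.

## 4 A geometric perspective on fair priors

By Theorem 1 the $(r,m)$-fair priors form a polytope, the intersection of the probability simplex with a linear subspace. For fixed $m$ these polytopes shrink strictly as $r$ increases from $1$ to $\min(m,q-1)$ (Appendix C).

The block uniform priors form a polytope of dimension $\binom{n+q-1}{n}-1$, and there are $2^{\binom{n+q-1}{n}}-1$ nonempty sets closed under permutation [IT03]. The corresponding quantities for fairness are derived in Appendix C.

**Theorem 3** *The polytope of fair priors has dimension*

$$D=n\sum_{j=1}^{q-1}j^{\,n-1}.$$

*For $q\ge4$, the number of fair subsets of $\mathcal F$ lies between $2^{(q-2)^{n-1}}$ and $2^{D+1}$.*

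The two polytopes coincide for $q=2$. For every fixed $q\ge3$, the dimension grows exponentially with $n$ for fair priors and only polynomially for block uniform ones.

## 5 Calculational applications: how few functions give NFL

### 5.1 Fair sets containing a given function

Suppose an algorithm does well on $f$. How many other functions must be added before it has no advantage over any competitor? The sharpened theorem supplies the permutation closure of $f$, which has $n!$ members when $f$ is one-to-one. Far fewer are needed.

**Theorem 4** *Let $f:\mathcal X\to\mathbb R$ be one-to-one. The smallest fair set $F$ of real-valued functions that contains $f$ satisfies*

$$\frac{4^{n-1}}{n}\le|F|\le n\,4^n.$$

*Moreover, every fair prior gives $f$ probability at most $n4^{1-n}$. Conversely, every function in $\mathcal F$, one-to-one or not, has probability at least $4^{-n}$ under some fair prior on $\mathcal F$.*

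This is proved in Appendix D, using the constructions of Appendix B.

### 5.2 Information-theoretic aspects of fairness

The functions added in Theorem 4 may have large plateaus. It is natural to ask whether a fair set can be small when its typical member takes many different costs.

Let $\theta=P(f(x)=f(x'))$, where $x$ and $x'$ are uniform points, independent of each other and of $f$. Call $1/\theta$ the *resolution* of $P$. It lies between $1$ and $n$, and it equals $Q$ if every function takes $Q$ costs equally often.

A set closed under permutation with resolution at least $Q$ has at least $(Q/e)^n$ members. Indeed, it contains a function whose level sets have sizes $n_y$ with $\sum n_y^2\le n^2/Q$. By the weighted inequality of arithmetic and geometric means, $\prod n_y!\le\prod n_y^{n_y}\le(n/Q)^n$. That function therefore has $n!/\prod n_y!\ge(Q/e)^n$ rearrangements.

Let $L(n,Q)$ be the least value of $\ln|F|$ over fair sets $F$ of real-valued functions with resolution at least $Q$.

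**Theorem 5** *Uniformly for $2\le Q\le n$,*

$$L(n,Q)=\Theta(n+Q\ln Q).$$

*If $Q\to\infty$ and $Q=o(n/\ln n)$, then*

$$\big(\pi^2/6-o(1)\big)\,n\le L(n,Q)\le(5+o(1))\,n.$$

So a bounded number of bits per search point suffices for exact NFL up to resolution of order $n/\ln n$, and no further. Theorem 5 follows from the next two results. The first, proved in Appendix E, gives a small substitute for the uniform prior on the same set of costs.

**Theorem 6** *For $2\le q\le n$ there is a fair multiset $\mathcal M$ of functions $\mathcal X\to\{0,\dots,q-1\}$ such that*

i) $\ln|\mathcal M|\le\big(5+12\frac{\ln q}{q}\big)n+O(q\ln n)$, *with an absolute implied constant;*

ii) $\theta\le1/n+1/q+1/q^2$;

iii) $|P(\tau_t>m)-(1-t/q)^m|\le1/q^2$ *for all algorithms, targets $t$ and budgets $m\le n$.*

The quantity $(1-t/q)^m$ is the performance under the uniform prior [WM97, Theorem 5].

The second result, proved in Appendix F, holds for arbitrary weights and any finite set of costs. Entropy is measured in nats.

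**Theorem 7** *The entropy $H$ of a fair prior with resolution $Q$ satisfies*

i) $H\ge(n-1)(1-1/Q)\ln2$;

ii) $H\ge(\pi^2/6-o(1))\,n$ *as $Q\to\infty$;*

iii) $H\ge(1-\delta)(1-2\delta)^2\,Q\ln(\delta^3Q/2)$ *for every $0<\delta<1/2$.*

Theorem 6 bears on the usual explanation of NFL, which is that past costs say nothing about future ones. Let $q\to\infty$ with $q=o(n/\ln n)$, and draw $f$ from $\mathcal M$. By part (iii) of that theorem, each single cost $f(x)$ has entropy at least $\ln(q/2)$. By part (i) and the chain rule, the entropy of the next cost given the previous ones averages at most $5+o(1)$ over a complete run of any algorithm. Thus observations remove almost all of the uncertainty about future costs, and yet no algorithm reaches any target faster than random search.

## 6 Conclusions

We have characterized NFL for any number of targets and any budget, with the theorem of Wolpert and Macready and its sharpenings at one end of the range. At the other end lies the usual criterion of optimization, the best cost found. There NFL holds on a polytope of exponentially larger dimension, and on sets of exponential rather than factorial size.

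Several questions remain open. We have not determined the constant in Theorem 5, which lies between $\pi^2/6$ and $5$, or the polynomial factor in Theorem 4. The multiset in Theorem 6 is obtained by random choice, and an explicit one would be of interest. Our conversion of multisets into sets introduces new cost values, and we do not know whether that is necessary. Finally, the analogues of Theorems 4 and 5 for a fixed number $r\ge2$ of targets are unknown.

## A Proof of the NFL theorems for targets

We first reduce adaptive algorithms to fixed continuations of a history.

**Lemma 1** *Let $\Phi:\mathcal Y^n\to\mathbb R$. All algorithms have the same value of $E\,\Phi(d_n^y)$ if and only if, for all $i\ge0$, all distinct $x_1,\dots,x_i$ and all $y_1,\dots,y_i$, the quantity*

$$E\big[\mathbf 1\{f(x_j)=y_j\text{ for }j\le i\}\ \Phi(f(x_1),\dots,f(x_n))\big]\tag{1}$$

*is the same for all orderings $x_{i+1},\dots,x_n$ of the remaining points.*

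*Proof.* For necessity, fix two orderings. Let one algorithm visit $x_1,\dots,x_i$ and then always follow the first ordering. Let another do the same, except that it follows the second ordering if it has seen $y_1,\dots,y_i$. Their expected performances differ by the difference of the two values of (1).

For sufficiency, we show by downward induction on $i$ that every adaptive continuation of a history of length $i$ also gives the value (1). This is trivial for $i=n$. Otherwise the continuation next visits some point $x_{i+1}$. Split according to the cost found there. By induction, the rest of the search in each branch may be replaced by a fixed ordering, and we may use the same ordering in all branches. Summing over the branches gives (1). The case $i=0$ is the claim. ∎

**Proof of Theorem 1.** The joint distributions in the definition of $(r,m)$-fairness determine, and are determined by, the probabilities of the events $\{\tau_{t_j}>m_j\text{ for all }j\}$, with at most $r$ targets $t_j$ and $0\le m_j\le m$. Such an event has the form

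$$\{d^y(i)\ge w_i\text{ for all }i\},\qquad w_i=\max\big(\{0\}\cup\{t_j:m_j\ge i\}\big).$$

The sequences $w$ that occur are exactly the nonincreasing ones with at most $m$ nonzero entries and at most $r$ distinct nonzero values. Call these *admissible*.

Apply Lemma 1 to the indicator of this event. The quantity (1) vanishes unless $y_j\ge w_j$ for all $j\le i$, and in that case it equals

$$P\big(f(x_j)=y_j\text{ for }j\le i,\ \ f(x_j)\ge w_j\text{ for }j>i\big).\tag{2}$$

These vectors $y$ form an upward closed set. A function vanishes on such a set if and only if its sum over $\{y':y'\ge y\}$ vanishes for every $y$ in the set, as downward induction shows. Applying this to the difference of two values of (2), we may replace "$=y_j$" by "$\ge y_j$".

Hence $(r,m)$-fairness is equivalent to the following condition. For every admissible $w$, every $i$, all distinct $x_1,\dots,x_i$ and all $y_j\ge w_j$, the value $G(g)$ is independent of the ordering $x_{i+1},\dots,x_n$, where

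$$g(x_j)=y_j\quad(j\le i),\qquad g(x_j)=w_j\quad(j>i).\tag{3}$$

Suppose $G$ has the invariance stated in the theorem. If $i=n$ or $w_{i+1}=0$, there is nothing to check. Otherwise $g$ in (3) has as many nonzero entries as $w$. Every value of $g$ that is at most $w_{i+1}$ is a value of $w$, so $x_{i+1},\dots,x_n$ lie in the $r$-floor of $g$. Reordering them therefore leaves $G(g)$ unchanged.

Conversely, suppose $P$ is $(r,m)$-fair, and let $g\ne0$ have at most $m$ nonzero entries. List the points in nonincreasing order of $g$, and let $s$ be the largest value of $g$ on its $r$-floor. Put $w_j=\min(g(x_j),s)$ and $i=|\{x:g(x)>s\}|$. Then $w$ is admissible, $g$ has the form (3), and $\{x_{i+1},\dots,x_n\}$ is the $r$-floor. This gives the stated invariance. ∎

**Proof of Theorem 2.** Use (2) with $w=(t,\dots,t,0,\dots,0)$. It shows that $P$ is fair if and only if, for all $t$, $S$ and $y:S\to\{t,\dots,q-1\}$, the probability $P(f|_S=y,\ A_t\cap T=\emptyset)$ depends on $T\subseteq\mathcal X\setminus S$ only through $|T|$. Taking complements in $\mathcal X\setminus S$, this says that $P(f|_S=y,\ A_t\subseteq A)$ depends on $A$ only through $|A|$. By summation in one direction and inclusion–exclusion in the other, that is equivalent to blindness at $t$. ∎

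## B Constructing fair multisets

The *$t$-censoring* $f^t$ of $f$ is obtained by replacing every cost below $t$ by a symbol $*$. Multisets are censored member by member, and sums of multisets add multiplicities. Blindness at $t$ depends only on the distribution of $f^t$.

Let $g$ have all its values at least $t$, and let $u$ be a nonnegative integer function on subsets of $\mathcal X$. Write $[u,g]$ for the multiset that contains, for each $A$, exactly $u(A)$ copies of $g$ overwritten by $*$ on $A$. When $u$ is the indicator of the sets of size $k$, we call this the *planting* $\Pi(g,k)$. Call $u$ *symmetric* if $u(A)$ depends only on $|A|$. In that case $[u,g]$ is a sum of plantings.

A multiset is *planted at $t$* if its $t$-censoring is a sum of plantings. We use three facts.

**(B1)** A multiset planted at $t$ is blind at $t$. Indeed, for $A\cap S=\emptyset$, the number of members of $\Pi(g,k)$ that equal $y$ on $S$ and are starred exactly on $A$ is $\mathbf 1\{g|_S=y\}\mathbf 1\{|A|=k\}$.

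**(B2)** Adding functions whose values are all at least $t$ preserves being planted at any $s\le t$. Each such function is a planting with $k=0$.

**(B3)** Let $t\le q-2$ and $C=g^{-1}(t)$. Let $g'$ have values at least $t+1$ and agree with $g$ outside $C$. Then the $(t+1)$-censoring of $[u,g]$ is $[u\vee C,\,g']$, where

$$(u\vee C)(B)=\sum_{A:\,A\cup C=B}u(A).$$

Furthermore, a $(t+1)$-censoring $[v,g']$ can be *raised* to $[v',g']$ for any integer function $v'\ge v$. To do so, add for each $B$ exactly $v'(B)-v(B)$ copies of the function equal to $t$ on $B$ and to $g'$ elsewhere. All added functions have values at least $t$.

**Lemma 2** *Suppose the $t$-censoring of a multiset is $\Pi(g,k)$, where $0\le t\le q-1$. By adding functions with values at least $t$, the multiset can be made planted at every $s\ge t$, while its size grows by a factor of at most $4^{n-k}$.*

*Proof.* For $t\le s\le q-1$, let $g_s$ equal $g$ where $g\ge s$, and $q-1$ elsewhere. Put

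$$\ell_s=|\{x:g(x)<s\}|,\qquad u_s(B)=\binom{\ell_s}{|B|-k}.$$

The $t$-censoring is $[u_t,g_t]$. Suppose the $s$-censoring is $[u_s,g_s]$ for some $s\le q-2$, and let $C=g_s^{-1}(s)=g^{-1}(s)$. Then $(u_s\vee C)(B)=0$ unless $C\subseteq B$, in which case

$$(u_s\vee C)(B)=\sum_i\binom{|C|}{i}\binom{\ell_s}{|B|-i-k}=u_{s+1}(B).$$

By (B3) we can raise the $(s+1)$-censoring to $[u_{s+1},g_{s+1}]$. By (B2) the earlier censorings remain sums of plantings.

With $\ell=\ell_{q-1}$, the final size is

$$\sum_j\binom nj\binom{\ell}{j-k}=\binom{n+\ell}{n-k}\le\binom{2n}{n-k}.$$

The ratio of the last expression to $\binom nk$ is $\prod_{i=0}^{n-k-1}\frac{2n-i}{n-i}$. These factors increase with $i$, and the product of all $n$ of them is $\binom{2n}{n}\le4^n$. So the product of the first $n-k$ is at most $4^{n-k}$. ∎

The next lemma converts multisets into sets.

**Lemma 3** *Let the multiset $\{g_1,\dots,g_K\}$ be planted at every target. Let $z_1,\dots,z_K$ be distinct reals below all elements of $\mathcal Y$. Let $g_{i,x}$ be $g_i$ with its value at $x$ replaced by $z_i$. Then the $nK$ functions $g_{i,x}$ are distinct and form a fair set, whose resolution is at least that of the multiset.*

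*Proof.* The minimum of $g_{i,x}$ and its location identify $i$ and $x$. The replacement creates no new pair of equal costs, so the resolution does not decrease.

Consider a target $t\le\min\mathcal Y$ in the enlarged set of costs. For each $i$, the censorings of the $n$ functions $g_{i,x}$ form $\Pi(g_i,1)$ if $z_i<t$, and are plantings with $k=0$ otherwise.

For a larger target, all the $z_i$ are censored. The new censoring is then obtained from the old one by starring one point in all $n$ ways. This turns $\Pi(g,k)$ into $k$ copies of $\Pi(g,k)$ and $k+1$ copies of $\Pi(g,k+1)$. Fairness follows from (B1) and Theorem 2. ∎

## C Proof of the dimension and counting results

Say that $g$ and $g\circ\pi$ are equivalent when they are related as in Theorem 1. Such a permutation preserves the floor, so this defines an equivalence relation, in which any $g$ with more than $m$ nonzero entries is equivalent only to itself.

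Since $P\mapsto G$ is invertible, the linear conditions of Theorem 1 define a subspace whose dimension is the number of classes. This subspace contains the uniform prior, which is interior to the simplex. The dimension of the polytope is therefore the number of classes minus one.

If $r<\min(m,q-1)$, let $g$ take each of the values $1,\dots,r+1$ once and be zero elsewhere. Exchanging the positions of $1$ and $r+1$ is an equivalence for $r+1$ targets but not for $r$. Thus the polytopes shrink strictly.

Now let $r=1$ and $m=n$. The zero function forms one class. Any other class is specified by the smallest nonzero value $t$, the set $S$ on which $g>t$, the values on $S$, and the number of points with value $t$. That number lies between $1$ and $n-|S|$. Hence

$$D=\sum_{t=1}^{q-1}\sum_{s=0}^{n}\binom ns(q-1-t)^s(n-s)=\sum_{t=1}^{q-1}n(q-t)^{n-1}.$$

A vector in a subspace of dimension $D+1$ is determined by a suitable fixed choice of $D+1$ coordinates. So there are at most $2^{D+1}$ fair sets.

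For the lower bound, let $\mathcal K$ consist of the functions $g:\mathcal X\to\{2,\dots,q-1\}$ whose sum is divisible by $q-2$. Any assignment of such values to $n-1$ points extends to exactly one member of $\mathcal K$, so $|\mathcal K|=(q-2)^{n-1}$. For $\chi:\mathcal K\to\{0,1\}$, let $F_\chi$ consist of all functions obtained from some $g\in\mathcal K$ by replacing one value by $\chi(g)$. Each such function determines $g$ and $\chi(g)$, so the sets $F_\chi$ are distinct.

Each $F_\chi$ is planted at $1$: a member $g$ of $\mathcal K$ contributes $\Pi(g,1)$ if $\chi(g)=0$, and $n$ uncensored functions otherwise. For $t\ge2$, the $t$-censoring of $F_\chi$ equals that of the set of all functions with one zero and all other values at least $2$. That set is closed under permutation, and hence blind at $t$. So every $F_\chi$ is fair, which proves Theorem 3. ∎

## D Proof of the $4^n$ result

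**Upper bounds.** Apply Lemma 2 with $t=k=0$ to any $g\in\mathcal F$. This gives a multiset of size at most $4^n$ that contains $g$ and is planted at every target. That proves the last assertion of Theorem 4.

Now let $f$ be one-to-one, with its minimum at $x_0$. Obtain $g$ from $f$ by replacing the value at $x_0$ by $\max f$, and let $\mathcal Y$ be the range of $g$. Construct the multiset just described, and apply Lemma 3 with $g_1=g$ and $z_1=f(x_0)$. The resulting fair set contains $f$ and has at most $n4^n$ members.

**Lower bound.** Write $f_0$ for the given one-to-one function, and let $f$ be drawn from a fair prior. Order the points so that $v_i=f_0(x_i)$ increases with $i$. Define

$$E_i=\{f(x_l)=v_l\text{ for all }l>i\},\qquad B_i=\{x:f(x)\le v_i\},\qquad \rho_i=P(E_i,\ x_i\in B_i).$$

Then $\rho_1\ge P(f_0)$ and $\rho_n\le1$.

Fix $1\le i<n$. On $E_i$ we have $B_i\subseteq\{x_1,\dots,x_i\}$. By blindness at the target just above $v_i$, there are functions $b$ and $b'$ such that

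$$\begin{aligned}P(E_i,\ B_i=A)&=b(|A|)&&\text{for }A\subseteq\{x_1,\dots,x_i\},\\ P(E_{i+1},\ B_i=A)&=b'(|A|)&&\text{for }A\subseteq\{x_1,\dots,x_{i+1}\}.\end{aligned}$$

Since $E_i\subseteq E_{i+1}$, we have $b'(j)\ge b(j)$ for $j\le i$.

The events $E_i$ and $E_{i+1}\cap\{x_{i+1}\in B_i\}$ are disjoint, and both lie in the event defining $\rho_{i+1}$. Therefore

$$\rho_{i+1}\ge\sum_{j=1}^{i}b(j)\left[\binom ij+\binom i{j-1}\right]=\sum_{j=1}^ib(j)\binom{i+1}{j}.$$

On the other hand, $\rho_i=\sum_{j=1}^ib(j)\binom{i-1}{j-1}$. The ratio of corresponding terms is

$$\frac{i(i+1)}{j(i+1-j)}\ge\frac{4i}{i+1}.$$

Multiplying over $i=1,\dots,n-1$ gives $1\ge P(f_0)\,4^{n-1}/n$. For the uniform prior on $F$, this is the lower bound on $|F|$. ∎

## E Construction of a small fair multiset

We prove Theorem 6. A uniformly random function can be generated from independent random sets $C_0,C_1,\dots$ by letting $f(x)$ be the least $t$ with $x\in C_t$. We draw each $C_t$ from a short list instead. This leaves the sets $A_t$ slightly asymmetric, and (B3) repairs the asymmetry exactly. The lists are too short to handle the rare functions for which $A_t$ is much smaller than usual, and those are treated by Lemma 2.

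Approximating a distribution by a random list is Wyner's soft covering idea [Wyn75], used here in a pointwise form (compare [YT19]). Making such an approximation exact by adding a remainder is familiar from work on exact common information [KLE14].

### E.1 Parameters and lists

Put $\delta=1/(20q^3)$, $p_t=t/q$ and $\gamma_t=1/(q-t)$, so that $1-p_{t+1}=(1-p_t)(1-\gamma_t)$. Let $\beta_t(A)=p_t^{|A|}(1-p_t)^{n-|A|}$. For $0\le t\le q-2$, define

$$c_t=1.01\,\gamma_tn+100\ln(1/\delta),\qquad N_t=\min\{n,\ 10n(1-p_t)+2\ln(1/\delta)\},$$

$$R_t=\Big(\frac{q}{\max(t,1)}\Big)^{c_t}(1-\gamma_t)^{-N_t},\qquad M_t=\lceil3n\delta^{-3}R_t\rceil,\qquad M=\prod_{t=0}^{q-2}M_t.$$

If $C$ contains each point independently with probability $\gamma_t$, then Markov's inequality for $e^{|C|/100}$ gives

$$\Pr(|C|>c_t)\le\exp\big(\gamma_tn(e^{0.01}-1)-c_t/100\big)\le\delta.\tag{4}$$

We also have

$$\sum_{A:\ n-|A|>N_t}4^{n-|A|}\beta_t(A)\le\delta.\tag{5}$$

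The sum is empty if $N_t=n$. Otherwise it is at most

$$(2/5)^{N_t}\sum_A10^{n-|A|}\beta_t(A)\le(2/5)^{N_t}e^{9n(1-p_t)},$$

and (5) follows from $10\ln(5/2)>9$.

We extend the notation $u\vee C$ to real-valued $u$.

**Lemma 4** *For $1\le t\le q-2$ there is a list $\mathcal C_t$ of $M_t$ subsets of $\mathcal X$ such that*

$$\frac1{M_t}\sum_{C\in\mathcal C_t}(\beta_t\vee C)(B)\le(1+3\delta)\beta_{t+1}(B)\quad\text{whenever }n-|B|\le N_t,\tag{6}$$

$$\frac1{M_t}\sum_{C\in\mathcal C_t}|C|(|C|-1)\le(1+3\delta)\gamma_t^2n^2.\tag{7}$$

*Proof.* Draw the sets independently from the distribution in (4), conditioned on $|C|\le c_t$. For $B$ as in (6),

$$\frac{(\beta_t\vee C)(B)}{\beta_{t+1}(B)}=\mathbf 1\{C\subseteq B\}\ p_t^{-|C|}\Big(\frac{p_t}{p_{t+1}}\Big)^{|B|}(1-\gamma_t)^{-(n-|B|)}\le R_t.$$

Without the conditioning this ratio has mean $1$, because the union of $C$ with an independent $\beta_t$-distributed set has distribution $\beta_{t+1}$. With the conditioning its mean is at most $1/(1-\delta)$.

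The Chernoff bound says that a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $(1+\delta)\mu$ with probability at most $e^{-\delta^2\mu/3}$. Apply it to the ratios divided by $R_t$, with $\mu=M_t/((1-\delta)R_t)$, and note that $(1+\delta)/(1-\delta)\le1+3\delta$. It follows that (6) fails for some $B$ with probability at most $2^ne^{-n/\delta}\le\delta$.

The conditioning does not increase the mean of $|C|(|C|-1)$. By Markov's inequality, (7) fails with probability at most $1/(1+3\delta)<1-\delta$. So some list satisfies both conditions. ∎

### E.2 The construction

Put $C_{q-1}=\mathcal X$. A *$t$-future* is a choice of one entry $C_s$ from each of the lists $\mathcal C_t,\dots,\mathcal C_{q-2}$. It defines the function $g(x)=\min\{s\ge t:x\in C_s\}$. There are $M_t\cdots M_{q-2}$ such futures, and sums over them are taken with multiplicity.

We build the multiset in stages $t=1,\dots,q-1$. At stage $t$ it is divided into an *active* part and a *finished* part, and has these properties:

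1. The whole multiset is planted at every target $s\le t$.
2. The finished part is planted at every target $s\ge t$.
3. The $t$-censoring of the active part is $\sum_g[u_t,g]$, summed over $t$-futures, where $u_t$ is symmetric and

$$u_t\le(1+3\delta)^{t-1}M_0\cdots M_{t-1}\,\beta_t.\tag{8}$$

For stage 1, let $u_1(A)=\lfloor M_0\beta_1(A)\rfloor$. For every $1$-future $g$ and every $A$, include $u_1(A)$ copies of the function equal to $0$ on $A$ and to $g$ elsewhere. Call these members *original*, and make them all active. The three properties hold.

Since $N_0=n$, we have $\beta_1(A)\ge1/R_0$ whenever $|A|\le c_0$, and then $u_1(A)\ge(1-\delta)M_0\beta_1(A)$. By (4), there are at least $(1-2\delta)M$ original members.

To pass from stage $t$ to stage $t+1$, first split the active part into pieces whose $t$-censorings are plantings $\Pi(g,k)$. Apply Lemma 2 to every piece with $n-k>N_t$, and move the result to the finished part.

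Let $\bar u_t$ equal $u_t$ on sets with $n-|A|\le N_t$, and zero elsewhere. By (B3), the $(t+1)$-censoring of the remaining active part is

$$\sum_{g'}[v,g'],\qquad v=\sum_{C\in\mathcal C_t}\bar u_t\vee C,$$

where $g'$ runs over $(t+1)$-futures. The function $v$ vanishes unless $n-|B|\le N_t$. So (6) and (8) give

$$v\le(1+3\delta)^tM_0\cdots M_t\,\beta_{t+1}.$$

Define $u_{t+1}(B)=\max\{v(B'):|B'|=|B|\}$. This function is symmetric and integer-valued, and it satisfies the same bound because $\beta_{t+1}$ is symmetric. Raise each $[v,g']$ to $[u_{t+1},g']$ as in (B3), making the added functions active.

Properties 2 and 3 now hold at stage $t+1$, and together they show that the whole multiset is planted at $t+1$. Every function added in this step has values at least $t$, so (B2) gives the rest of property 1.

Let $\mathcal M$ be the multiset at stage $q-1$. It is planted at every target, and therefore fair.

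### E.3 Size

By (8), the number of members active at stage $t$ with $A_t=A$ is at most

$$(1+3\delta)^{t-1}M\beta_t(A).\tag{9}$$

So the final active part has size at most $e^{3q\delta}M$. By Lemma 2 and (5), each step adds at most $\delta e^{3q\delta}M$ members to the finished part. Hence

$$(1-2\delta)M\le|\mathcal M|\le e^{4q\delta}M.\tag{10}$$

Also $\ln M=\sum_t\ln R_t+O(q\ln n)$, since $q\le n$. The function $\ln(1/p)/(1-p)$ decreases on $(0,1)$ and has integral $\pi^2/6$, so $\sum_{t\ge1}\gamma_t\ln(q/t)\le\pi^2/6$. Together with $\sum_{t\ge1}\ln(q/t)\le q$, this gives

$$\sum_tc_t\ln\frac q{\max(t,1)}\le1.01\,n\Big(\frac{\pi^2}6+\frac{\ln q}q\Big)+O(q\ln q).$$

Substituting $j=q-t$,

$$\begin{aligned}\sum_tN_t\ln\frac1{1-\gamma_t}&\le n\sum_{j=2}^q\min\Big(1,\frac{10j}q\Big)\int_{j-1}^j\frac{dz}z+O(\ln^2q)\\ &\le n\int_1^q\Big[\min\Big(1,\frac{10z}q\Big)+\frac{10}q\Big]\frac{dz}z+O(\ln^2q)\\ &\le n\Big(1+\ln10+\frac{10\ln q}q\Big)+O(\ln^2q).\end{aligned}$$

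Since $1.01\,\pi^2/6+1+\ln10<5$, part (i) follows.

### E.4 Resolution and performance

Call a member *regular* if it is original and stays active to the end. There are at least $(1-2\delta-q\delta e^{3q\delta})M\ge(1-3q\delta)M$ regular members. By (10), the other members make up a fraction at most $7q\delta$ of $\mathcal M$. We also use $(1+3\delta)^q/(1-2\delta)\le1+5q\delta$, which holds because $q\ge2$ and $q\delta\le1/80$.

For any family $\mathcal E$ of subsets of $\mathcal X$, (9) and (10) give

$$P(A_t\in\mathcal E)\le(1+5q\delta)\beta_t(\mathcal E)+7q\delta\le\beta_t(\mathcal E)+1/q^2.$$

Apply this to the family of sets that miss $m$ fixed points, and to its complement. This proves (iii) for an algorithm with a fixed order of search, and fairness extends it to all algorithms.

For (ii), count the ordered pairs of distinct points that both have cost $t$, summed over regular members. For $t\ge1$ these members are active at stage $t$, and both points must lie in $C_t\setminus A_t$. By (8), together with (7) or with $C_{q-1}=\mathcal X$, the count is at most

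$$(1+3\delta)^tM\gamma_t^2n^2(1-p_t)^2=(1+3\delta)^tMn^2/q^2.$$

For $t=0$ both points lie in $A_1$, and (9) gives the same bound. Summing over $t$, and allowing for coincident points and for members that are not regular,

$$\theta\le\frac1n+\frac{1+5q\delta}q+7q\delta\le\frac1n+\frac1q+\frac1{q^2}.$$

This completes the proof of Theorem 6. ∎

## F Proof of the entropy bounds

Let $P$ be fair. Blindness has the following consequence.

**(F)** Given $f^t|_S$ and $|A_t|$, the set $A_t\setminus S$ is uniform among the subsets of $\mathcal X\setminus S$ of its size.

To see this, apply the definition of blindness to the uncensored points of $S$. The statement is trivial for $t=0$ and $t=q$, where $f^0=f$ and $f^q$ is identically $*$.

Fix $\ell<n$, let $Z$ be a set of $\ell$ points, and put $W=\mathcal X\setminus Z$. Since $f^{t+1}$ is a function of $f^t$,

$$H\ge H(f|_W)=\sum_{t=0}^{q-1}H\big(f^t|_W\ \big|\ f^{t+1}|_W\big).\tag{11}$$

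We bound the right side in two ways. In each case we then average over a uniform choice of $Z$ and of a point $x\in W$.

### F.1 Parts (i) and (ii) of Theorem 7

We condition each coordinate on all the others, as in the erasure entropy of [VW08]. By the chain rule, and because conditioning reduces entropy, term $t$ of (11) is at least

$$\sum_{x\in W}H\big(f^t(x)\ \big|\ f^{t+1}(x),\ I\big),\qquad I=\big(f^t|_{W\setminus\{x\}},\ |A_t|\big).\tag{12}$$

The data $I$ determine $p=|A_t\cap(Z\cup\{x\})|/(\ell+1)$, and $P(f(x)<t\mid I)=p$ by (F). Let $\sigma=P(f(x)=t\mid I)$, so that $\sigma\le1-p$. For a given value of $I$, the conditional entropy in (12) equals

$$(p+\sigma)\ln(p+\sigma)-p\ln p-\sigma\ln\sigma.$$

This is concave in $\sigma$. It vanishes at $\sigma=0$, and equals the binary entropy $h(p)$ at $\sigma=1-p$. It is therefore at least $\sigma\psi(p)$, where

$$\psi(p)=\frac{h(p)}{1-p}.$$

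(If $p=1$, then $\sigma=0$ and the bound is read as zero.)

On the event $f(x)=t$ we have $p=J/(\ell+1)$, where $J=|\{z\in Z:f(z)<f(x)\}|$. Summing over $t$ and $x$, and averaging over $Z$, gives

$$H\ge(n-\ell)\,E\,\psi\Big(\frac J{\ell+1}\Big).\tag{13}$$

Two distinct random points have equal costs with probability at most $\theta$. For $\ell=1$, therefore, $J=1$ with probability at least $(1-\theta)/2$. Since $\psi(1/2)=2\ln2$, part (i) follows.

For general $\ell$, order the points by cost, breaking ties by a fixed order on $\mathcal X$. The number of points of $Z$ that precede $x$ is uniform on $\{0,\dots,\ell\}$, and it equals $J$ except with probability at most $\ell\theta$. The function $\psi$ is nonnegative and increasing, because $\psi(0)=0$ and $\psi'(p)=-\ln p/(1-p)^2$. So (13) gives

$$\frac Hn\ge\Big(1-\frac\ell n\Big)\left[\frac1{\ell+1}\sum_{j=0}^{\ell}\psi\Big(\frac j{\ell+1}\Big)-\ell\theta\,\psi\Big(\frac\ell{\ell+1}\Big)\right].$$

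Let $Q=1/\theta\to\infty$, which forces $n\to\infty$, and then let $\ell\to\infty$. By dominated convergence the right side tends to

$$\int_0^1\psi(p)\,dp=\int_0^1-\ln(1-p)\,dp+\int_0^1\frac{-p\ln p}{1-p}\,dp=1+\Big(\frac{\pi^2}6-1\Big).$$

This proves part (ii).

### F.2 Part (iii) of Theorem 7

We may assume $\delta^3Q>2$. Take $\ell=\lfloor\delta n\rfloor$. For $x\in W$, define

$$I_t=f^{t+1}|_{W\setminus\{x\}},\qquad U_t=P(f(x)\le t\mid I_t),\qquad V_t=P(f(x)=t\mid I_t).$$

We show that at $t=f(x)$ the ratio $V_t/U_t$ is usually small.

First we bound $V_t$. The data $I_t$ are a function of $f^t|_{W\setminus\{x\}}$. So by (F) at $t+1$ and at $t$, both $P(f(z)\le t\mid I_t)$ and $P(f(z)<t\mid I_t)$ are the same for all $z\in Z\cup\{x\}$. Hence $V_t=E[\nu_t\mid I_t]$, where $\nu_t$ is the fraction of points of $Z\cup\{x\}$ with cost $t$. Averaging over $Z$ and $x$, and using Jensen's inequality and $\theta\ge1/n$,

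$$E\,V_{f(x)}=\sum_tE\,V_t^2\le\sum_tE\,\nu_t^2\le\theta+\frac1{\ell+1}\le\frac{2\theta}\delta.$$

Thus $V_{f(x)}>2\theta/\delta^2$ with probability at most $\delta$.

Next we bound $U_t$. Let $T$ be the largest $t$ with $U_t<\delta$, or $-1$ if there is none. Since $I_t$ determines $I_s$ for all $s\ge t$, it determines whether $T=t$. Therefore

$$P(U_{f(x)}<\delta)\le P(f(x)\le T)=\sum_{t\ge0}E\big[\mathbf 1\{T=t\}\,U_t\big]\le\delta.$$

Call $x$ *good* if $V_{f(x)}/U_{f(x)}\le2\theta/\delta^3$. We have shown that $x$ is good with probability at least $1-2\delta$.

Term $t$ of (11) is the expectation of $-\ln P\big(f^t|_W\mid f^{t+1}|_W\big)$, evaluated at the realized function. This random variable is nonnegative. If some good $x\in W$ has cost $t$, the conditional probability is at most $P(f(x)=t\mid f^{t+1}|_W)=V_t/U_t$, so the variable is at least $\ln(\delta^3Q/2)$.

Let $s(x)$ be the number of points of $\mathcal X$ with the same cost as $x$, so that $E\,s(x)=n\theta$. The number of costs taken by good points of $W$ is at least $\sum_{x\in W}\mathbf 1\{x\text{ good}\}/s(x)$. By the Cauchy–Schwarz inequality, the expectation of this sum is at least

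$$(n-\ell)\,\frac{P(x\text{ good})^2}{E\,s(x)}\ge(1-\delta)(1-2\delta)^2\,Q.$$

Substituting in (11) proves part (iii). ∎

### F.3 Proof of Theorem 5

For the uniform prior on $F$ we have $H=\ln|F|$. Part (i) of Theorem 7 gives $L(n,Q)=\Omega(n)$. Part (iii), with $\delta=1/10$, gives $L(n,Q)=\Omega(Q\ln Q)$ once $Q$ exceeds an absolute constant, and for smaller $Q$ this already follows from part (i). Part (ii) gives the constant $\pi^2/6$.

For the upper bound, suppose first that $3Q\le n$, and apply Theorem 6 with $q=\lceil3Q\rceil$. The multiset obtained has $\theta\le3/q\le1/Q$ and is planted at every target. Lemma 3 turns it into a fair set with resolution at least $Q$ and $n$ times as many members. Hence

$$L(n,Q)\le\Big(5+12\frac{\ln q}q\Big)n+O(Q\ln n).$$

This is $O(n+Q\ln Q)$, because $Q\ln(n/Q)\le n$. It is $(5+o(1))n$ when $Q\to\infty$ and $Q=o(n/\ln n)$.

If $3Q>n$, use the $n!$ rearrangements of a one-to-one function. They form a fair set of resolution $n$, and $\ln n!=O(Q\ln Q)$. ∎
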